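# The price of co-location in metric plant location with double assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the double-assignment plant location problem with co-location, each client is served by two facilities, and tied clients must have one in common. We ask how much the ties can raise the optimal cost when allocation costs are distances in a finite metric space $X$. We prove that the largest possible increase per client, in units of the longest tie, is within constant factors of the padded decomposition modulus $\beta(X)$. It is therefore bounded on planar networks and in normed spaces of fixed dimension, and at most logarithmic in general. With single assignment it is unbounded on the line, while any fixed number of further assignments gains only a constant factor. For tie graphs of maximum degree $\Delta$, we bound by $O(\beta(X)\Delta^3)$ the integrality gap of Marín and Pelegrín's formulation with its two-client clique inequalities. Without them, the gap is unbounded for a single tie. A randomized algorithm attains this ratio, in polynomial time whenever the decompositions can be sampled in polynomial time. The extra cost of the worst-off client is governed instead by the two-dimensional Nagata constant: it is bounded in the plane and unbounded in three dimensions.

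*Keywords:* Discrete Location, Co-location, Padded Decompositions, Clique Inequalities, Approximation Algorithms

*2020 MSC:* 90B80, 90C10, 68W25, 51F30

## 1. Introduction

Location models often include side constraints on the allocation of clients, and a planner who accepts such constraints will want to know their cost. In this paper we study that question for co-location constraints.

Marín and Pelegrín [1] introduced the double-assignment plant location problem with co-location (DPLP); see also [2]. Each client is allocated to two facilities, and some pairs of clients, called *tied*, must share at least one. They compared two formulations, described the clique facets of the stronger one, and observed that the facets involving two clients close almost all of the duality gap in their experiments. Without ties, the problem is a case of fault-tolerant facility location, which has constant-factor approximations for metric costs [3, 4]. Approximation algorithms are also known for certain incompatibilities between clients [5], and for clients that are matched in pairs by the planner [6]. We know of no such guarantee for the DPLP.

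Under single assignment, ties propagate. A connected group of clients must use one facility, however far the group extends, so short ties can be very expensive. Under double assignment a chain of ties can switch facilities along the way. It is much less clear what happens in a dense network of ties, where a client must satisfy all its neighbours with only two choices. We show that two choices are enough on average, and we determine the resulting cost in every finite metric space up to a constant factor.

The closest techniques come from metric geometry. Random partitions at all scales yield random trees with logarithmic expected stretch [7, 8], and the logarithm is necessary already for planar grids [9]. A tree gives each point a centre at every scale, whereas a client here has two facilities in total. Deterministic covers that put every close pair in a common cluster go back to [10]. Recently it was shown that two trees cover the Euclidean plane with constant stretch [11, 12], and that the number of trees needed is determined, up to one, by the Nagata dimension [13]. Our bound for the worst-off client in the Euclidean plane is in the spirit of these results, and we claim no novelty for that special case. Our bound for the average client is of a different kind, since it holds in spaces where no deterministic guarantee for all clients is possible.

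Our contributions are these: (i) for metric costs, a randomized procedure restores the ties for any given set of open facilities, at a small expected cost to each client; (ii) a matching lower bound identifies the price of co-location with the padded decomposition modulus, for every fixed number $r\ge2$ of assignments; (iii) when that modulus and the degree of the tie graph are bounded, the clique inequalities of [1] give a constant integrality gap, and the procedure gives a constant approximation ratio; (iv) for double assignment, the price paid by the worst-off client is also characterized, and the tail bound of the procedure is shown to have the optimal exponent.

Section 2 fixes the definitions. Sections 3 and 4 prove the upper and lower bounds. Section 5 deals with clique inequalities and approximation, and Section 6 with the worst-off client. Section 7 lists some open questions.

## 2. Problem statement

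Let $(X,d)$ be a finite metric space with at least two points, and let $B(x,t)$ denote a closed ball. An *instance on $X$* has clients $I=\{1,\dots,n\}$ and candidate facilities $J$. Each of them is placed at a point of $X$, with repetitions allowed. Opening costs are $f_j\ge0$ and allocation costs are $c_{ij}=d(i,j)$. The ties are the edges of a graph $G_T=(I,E_T)$, and the *length* of a tie $(i,i')$ is $d(i,i')$.

Fix $r\ge2$ and assume $|J|\ge r$. A solution consists of an open set $F\subseteq J$ and sets $S_i\subseteq F$ with $|S_i|=r$, such that
$$S_i\cap S_{i'}\ne\emptyset\qquad\forall (i,i')\in E_T .$$
Its cost is $\sum_{j\in F}f_j+\sum_{i\in I}\sum_{j\in S_i}c_{ij}$. The DPLP is the case $r=2$. We write $v$ for the optimal value and $v_0$ for the optimal value when the ties are deleted.

**Definition 1.** The *price of co-location* $\pi_r(X)$ is the supremum of $(v-v_0)/(n\delta)$ over all $\delta>0$ and all instances on $X$ whose ties have length at most $\delta$.

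**Example 1.** Place one client and two free candidates at each of the points $1,\dots,n$ of the line, and tie consecutive clients. Then $v_0=0$. With single assignment all clients use the same facility, at a cost of $\lfloor n^2/4\rfloor$. With double assignment, client $i<n$ can use the first facility at $i$ and the first facility at $i+1$, so $v\le n-1$.

We compare the price with a standard parameter of metric spaces. A partition *splits* a set if the set is not contained in one part.

**Definition 2.** The space $X$ is *$\beta$-padded* if, for every $R>0$, there is a random partition of $X$ into parts of diameter at most $R$ such that
$$\Pr[B(x,t)\text{ is split}]\le\beta t/R\qquad\forall x\in X,\ t\ge0 .\tag{1}$$
The least such $\beta$ is the *padded decomposition modulus* $\beta(X)$.

The following bounds are known:

- $\beta(X)=O(\log|X|)$ for every $X$ [7, 8];
- $\beta(X)=O(D)$ for subsets of a $D$-dimensional normed space [14, 15];
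- $\beta(X)=O(\log h)$ for shortest-path metrics of weighted $K_h$-minor-free graphs [16].

Partitions attaining the first two bounds can be sampled in polynomial time. The same holds for planar graphs, with constant $\beta$ [17]. The three orders of growth are optimal, as shown by the graphs of [7] and the $\ell_1$ grids of [18].

Given $F$, let $d_1(i)\le d_2(i)\le\cdots$ be the distances from client $i$ to the open facilities. The *detour* of $i$ is
$$e_i:=\sum_{j\in S_i}d(i,j)-\big(d_1(i)+\dots+d_r(i)\big).$$
To bound detours it suffices to give each client two nearby points, which we call its *hubs*.

**Proposition 1.** *Let $|F|\ge r$, and suppose that each client $i$ has hubs $p_i,p'_i\in X$, possibly equal, such that tied clients have a hub in common. Then there is a feasible allocation to $F$ with $e_i\le 2d(i,p_i)+2d(i,p'_i)$ for all $i$.*

*Proof.* For each $p\in X$, fix a nearest open facility $\phi(p)$. Then
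$$d(i,\phi(p))\le d(i,p)+d(p,\phi(p))\le 2d(i,p)+d_1(i).$$
The set $\{\phi(p_i),\phi(p'_i)\}$ has $q\in\{1,2\}$ elements. Complete it to $S_i$ with the $r-q$ nearest remaining open facilities, which cost at most $d_{q+1}(i)+\dots+d_r(i)$. Since $q\,d_1(i)\le d_1(i)+\dots+d_q(i)$, the bound follows. A common hub gives a common facility. ∎

## 3. Restoring the ties

We draw independent partitions at geometrically increasing scales, called *levels*. Each client selects two levels and takes the centres of its two parts as hubs. Tied clients must select a common level at which they are not separated.

The selection rule lets a client skip one unfavourable level. It is then forced to a large scale only when two independent partitions fail near it, which makes its expected detour small. To keep neighbours compatible, a failure also affects nearby clients, with an influence that drops by one level per tie. Related multiscale constructions are used for random colourings of lattices [19].

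Let $\operatorname{hop}(\cdot,\cdot)$ denote the number of edges on a shortest path in $G_T$. It is infinite when there is no path.

---

**Algorithm 1** Allocation by two levels

**Input** An open set $F$ with $|F|\ge r$, a base $b\ge2$, and random partitions satisfying (1).

**Step 0** If all clients of a component of $G_T$ lie at one point, give them that point as both hubs. Steps 2–4 concern the other clients.

**Step 1** For every $k\in\mathbb Z$, draw independently a partition $P_k$ with $R=b^k$. Take $P_k=\{X\}$ if $b^k\ge\operatorname{diam}X$. Choose a centre in each part.

**Step 2** Let $A_k$ be the set of clients having a tie whose ends lie in different parts of $P_k$. Put
$$u_k(i):=k-\operatorname{hop}(i,A_k).$$

**Step 3** Let $w(i)$ be the least integer $w$ such that $u_k(i)\ge w$ for at most one $k$. Call level $k$ *blocked at $i$* if $u_k(i)\ge w(i)$.

**Step 4** Let $L(i)$ consist of the two smallest levels in $\{w(i),w(i)+1,w(i)+2\}$ that are not blocked at $i$. The hubs of $i$ are the centres of its parts in $P_k$, for $k\in L(i)$.

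**Step 5** Allocate the clients as in Proposition 1.

---

The integer $w(i)$ exists. Indeed, $u_k(i)\le k$ for all $k$, and $u_k(i)=-\infty$ for all large $k$. Moreover, $u_k(i)$ is finite for all small $k$, because the component of $i$ contains a tie of positive length. At most one level is blocked at $i$, so $L(i)$ is well defined.

When $b^k$ is below the smallest positive distance, $P_k$ consists of singletons, and only the two highest such levels can affect $w(i)$. For rational data the algorithm therefore runs in polynomial time, apart from sampling polynomially many partitions.

**Proposition 2.** *If $i$ and $i'$ are tied and are not handled in Step 0, there is a level $k\in L(i)\cap L(i')$ at which they lie in the same part. Hence Algorithm 1 returns a feasible allocation.*

*Proof.* For every $k$, the values $u_k(i)$ and $u_k(i')$ are both $-\infty$ or differ by at most one. Thus
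$$u_k(i')\ge w(i)+1\ \Longrightarrow\ u_k(i)\ge w(i).\tag{2}$$
The right-hand side holds for at most one $k$, so $w(i')\le w(i)+1$. By symmetry, $|w(i)-w(i')|\le1$. There are two cases.

1. If $w(i)=w(i')$, then $L(i)$ and $L(i')$ are two-element subsets of the same three-element set, so they intersect.
2. Otherwise we may assume $w(i')=w(i)+1$. The set $L(i)$ contains some $k\in\{w(i)+1,w(i)+2\}$. This level is not blocked at $i$, so by (2) it is not blocked at $i'$. It is one of the two lowest levels considered by $i'$, and so $k\in L(i')$.

For a common level $k$ we have $u_k(i)<w(i)\le k$. Therefore $i\notin A_k$, and $i$ and $i'$ lie in the same part of $P_k$. ∎

To state the cost of the allocation, define
$$\rho_q(i):=\max\{d(i,i'):\operatorname{hop}(i,i')\le q\},\qquad \lambda_i:=\beta\sum_{q\ge0}\rho_{q+1}(i)\,b^{-q}.$$

**Theorem 1.** *Let $X$ be $\beta$-padded. For every $r\ge2$, every open set $F$ with $|F|\ge r$ and every client $i$, Algorithm 1 satisfies*
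$$\mathbb E\,e_i\le12\,b^2\lambda_i,\qquad \Pr[e_i\ge\tau]\le 9\,b^5\lambda_i^2/\tau^2\quad\forall\tau>0 .$$

*Proof.* Clients handled in Step 0 have no detour. Fix any other client $i$ and omit it from the notation. Then $\lambda>0$. Let $\mu:=\max L$. By Proposition 1,
$$e\le2b^{\mu}+2b^{\mu-1}\le3b^\mu.\tag{3}$$

Let $s$ be an integer. The event $u_k\ge s$ requires $k=s+q$ with $q\ge0$. It also requires that $P_k$ separates the ends of a tie lying within $q+1$ hops of $i$. In that case $P_k$ splits $B(i,\rho_{q+1})$. By (1),
$$\sum_k\Pr[u_k\ge s]\le\sum_{q\ge0}\beta\rho_{q+1}b^{-s-q}=\lambda b^{-s}.\tag{4}$$

By the minimality of $w$, two distinct levels have $u$-value at least $w-1$. If $\mu=w+1$, both values are at least $\mu-2$. If $\mu=w+2$, some level is blocked and has value at least $\mu-2$, and a different level has value at least $\mu-3$. In either case, $\mu\ge s$ implies that
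$$u_k\ge s-2\quad\text{and}\quad u_{k'}\ge s-3\qquad\text{for some }k\ne k'.$$
The variable $u_k$ depends only on $P_k$, so distinct levels are independent. The union bound and (4) give
$$\Pr[\mu\ge s]\le\min\{\lambda b^{2-s},\ \lambda^2b^{5-2s}\}.\tag{5}$$
The tail estimate follows from (3) and (5) with $s=\lceil\log_b(\tau/3)\rceil$.

For the expectation, choose the integer $s_0$ with $b^{s_0}\le b^2\lambda<b^{s_0+1}$. We use the first bound of (5) for $s=s_0+1$ and the second for larger $s$:
$$\mathbb E\,b^\mu\le b^{s_0}+b^2\lambda+\lambda^2b^5\sum_{s\ge s_0+2}b^{-s}\le2b^2\lambda+2\lambda^2b^{3-s_0}\le4b^2\lambda.\tag{6}$$
Together with (3), this completes the proof. ∎

**Corollary 1.** *If $X$ is $\beta$-padded and all ties have length at most $\delta$, Algorithm 1 with $b=2$ gives*
$$\mathbb E\,e_i\le192\,\beta\delta,\qquad\Pr[e_i\ge\tau]\le(68\,\beta\delta/\tau)^2 .$$
*In particular, $\pi_r(X)\le192\,\beta(X)$ for all $r\ge2$.*

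*Proof.* We have $\rho_q(i)\le q\delta$ and $\sum_{q\ge0}(q+1)2^{-q}=4$, so $\lambda_i\le4\beta\delta$. For the last assertion, take as $F$ the open set of an optimal solution without ties. ∎

No restriction on the degree of $G_T$ is needed in Corollary 1.

**Remark 1.** Only the points occupied by clients have to be partitioned, so one can always take $\beta=O(\log n)$. One may also partition each component of $G_T$ in its own shortest-path metric, with ties weighted by their lengths, and measure $\rho_q$ in that metric. This metric dominates $d$ and gives the ties the same lengths. Hence the detour bounds of Corollary 1, and Theorem 3 below, hold with constant $\beta$ whenever $G_T$ is planar, whatever the space $X$.

## 4. A matching lower bound

We now show that cheap allocations can be turned back into padded partitions. Related conversions of bounded-overlap covers appear in [20, 16]. Here the input is weaker, because only pairs of nearby points are known to share a facility. The last step of the proof is the rounding of Kleinberg and Tardos [21], which was applied to padded decompositions in [22].

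**Theorem 2.** *For every finite metric space $X$ with at least two points and every $r\ge2$,*
$$\frac{\beta(X)}{320\,r^{r+2}}\le\pi_r(X)\le192\,\beta(X).$$

*Proof.* Only the first inequality remains. Write $\pi=\pi_r(X)$, and let $J$ consist of $r$ free candidates at each point of $X$. An instance with two tied clients at distinct points shows that $\pi\ge1/2$. Given $R>0$, put
$$\delta:=R/(5\pi),\qquad\varepsilon:=\delta/(4r).$$

*Step 1: a random allocation.* Let $\mathcal S$ be the finite set of maps $S$ from $X$ to the $r$-subsets of $J$ such that $S(x)\cap S(y)\neq\emptyset$ whenever $d(x,y)\le\delta$. Write $c_S(x):=\sum_{j\in S(x)}d(x,j)$.

Place $n_x\ge1$ clients at each point $x$, and tie all clients at distance at most $\delta$. Then $v_0=0$. Take an optimal solution and, at each point, keep the allocation of the cheapest client. This gives $S\in\mathcal S$ with
$$\sum_x n_xc_S(x)\le v\le\pi\delta\sum_xn_x .$$
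By continuity, such an $S$ exists for all nonnegative weights $n_x$. The minimax theorem then yields a random $S\in\mathcal S$ with $\mathbb E\,c_S(x)\le\pi\delta$ for every $x$. By Markov's inequality,
$$\Pr[c_S(x)\le2\pi\delta]\ge1/2\qquad\forall x\in X.\tag{7}$$

*Step 2: minimal transversals.* Fix $S\in\mathcal S$. For $H\subseteq J$ with $|H|\le r$, define
$$g_H(x):=\min\big(\{\delta\}\cup\{d(x,y):S(y)\cap H=\emptyset\}\big).$$
This function is 1-Lipschitz and is nondecreasing in $H$. For nonempty $H$, the function
$$\psi_H:=g_H-\max_{j\in H}g_{H\setminus\{j\}}$$
is nonnegative and 2-Lipschitz. From now on, $H$ ranges over the nonempty subsets of $J$ with at most $r$ elements. We claim that, for every $x$,
$$\max_{H\subseteq S(x)}\psi_H(x)\ge4\varepsilon,\qquad\sum_H\psi_H(x)\le r^r\delta.\tag{8}$$

For the first inequality, note that $g_{S(x)}(x)=\delta$ and $g_\emptyset(x)=0$. Starting from $S(x)$, repeatedly delete an element attaining the maximum in the definition of $\psi_H(x)$. The $r$ values of $\psi$ along this chain add up to $\delta=4r\varepsilon$.

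For the second, let $0\le t<\delta$. The set $H$ meets every member of $\{S(y):y\in B(x,t)\}$ if and only if $t<g_H(x)$. So the values of $t$ for which $H$ is an inclusion-minimal transversal of this family form an interval of length $\psi_H(x)$.

A family of $r$-sets has at most $r^r$ minimal transversals of size at most $r$. To see this, start from the empty set and repeatedly branch on the elements of a member not yet met, to depth at most $r$. Every such transversal occurs as a leaf. Integrating over $t\in[0,\delta)$ proves (8).

*Step 3: averaging.* Define the 2-Lipschitz functions
$$\varphi_H(x):=\max\Big\{0,\ \min\big\{\psi_H(x),\ 2\pi\delta+4\varepsilon-\max_{j\in H}d(x,j)\big\}-2\varepsilon\Big\},$$
and let $a_H(x):=\mathbb E\,\varphi_H(x)$, the expectation being over $S$. Then $0\le a_H\le\delta$.

If $a_H(x)>0$, every element of $H$ is within $2\pi\delta+2\varepsilon$ of $x$. The support of $a_H$ therefore has diameter at most $4\pi\delta+\delta/r\le5\pi\delta=R$.

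By (7) and (8), with probability at least $1/2$ some $\varphi_H(x)$ is at least $2\varepsilon$. Hence
$$\sum_Ha_H(x)\ge\varepsilon.\tag{9}$$

Now let $B=B(x,t)$ with $t\le\varepsilon/2$. For fixed $S$, if $\varphi_H$ is positive somewhere on $B$, then $\psi_H(x)>2\varepsilon-2t\ge\varepsilon$. By (8), this happens for at most $r^r\delta/\varepsilon=4r^{r+1}$ sets $H$. Each $\varphi_H$ varies by at most $4t$ on $B$. Taking expectations gives
$$\sum_H\big(\max_Ba_H-\min_Ba_H\big)\le16\,r^{r+1}t.\tag{10}$$

*Step 4: rounding.* Repeatedly choose $H$ and $\theta\in(0,\delta)$ uniformly and independently. Form a new part from all points $y$ not yet used that satisfy $a_H(y)>\theta$. By (9), this process ends almost surely. Its parts have diameter at most $R$.

The ball $B$ is split only if the first round that takes a point of $B$ does not take all of $B$. By (9) and (10), this has probability
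$$\frac{\sum_H(\max_Ba_H-\min_Ba_H)}{\sum_H\max_Ba_H}\le\frac{16\,r^{r+1}t}{\varepsilon}=320\,r^{r+2}\pi\,\frac tR .$$
For $t>\varepsilon/2$ the last expression exceeds one. Thus (1) holds for all $t$ with $\beta=320\,r^{r+2}\pi$. ∎

The known values of the modulus now give the price in the usual classes of spaces.

**Corollary 2.** *Fix $r\ge2$. The supremum of $\pi_r(X)$ is $\Theta(\log N)$ over $N$-point metrics, $\Theta(D)$ over finite subsets of $D$-dimensional normed spaces, and $\Theta(\log h)$ over $K_h$-minor-free graph metrics. Moreover, in every $X$, the prices $\pi_r(X)$ and $\pi_2(X)$ agree up to a factor depending only on $r$.*

## 5. Clique inequalities and approximation

In this section $r=2$. Following [1], let $z_{ijj'}$ indicate that client $i$ uses the unordered pair $\{j,j'\}$, and let $y'_j$ indicate that facility $j$ is open. For $A\subseteq J$, write $z_i(A)$ for the sum of $z_{ijj'}$ over the pairs contained in $A$, and put
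$$C_i:=\sum_{\{j,j'\}}(c_{ij}+c_{ij'})\,z_{ijj'}.$$
Consider the linear program
$$\begin{aligned}\min\quad&\sum_{j\in J}f_jy'_j+\sum_{i\in I}C_i\\ \text{s.t.}\quad&z_i(J)=1&&\forall i\in I\\&\sum_{j'\ne j}z_{ijj'}\le y'_j\le1&&\forall i\in I,\ j\in J\\&z\ge0,\end{aligned}$$
together with the co-location inequalities
$$z_i(J_1)+z_{i'}(J_2)\le1\qquad\forall(i,i')\in E_T,\ \ J_1\cap J_2=\emptyset.\tag{11}$$

If (11) is imposed only for $|J_1|=2$ and $J_2=J\setminus J_1$, this is the relaxation of formulation (DPLP$_3$), with assignment equations as in the implementation of [1]. Call its value $v_3$. The full family (11) is equivalent to adding the two-client clique inequalities of [1, Proposition 2]. Call the resulting value $v_{\rm cl}$, so that $v_3\le v_{\rm cl}\le v$.

**Example 2.** Take two tied clients at distance one, with $q\ge4$ free candidates at each of their two points. Then $v=1$. Open all the candidates and let $\eta=1/(q-1)$. Each client spreads mass $1-\eta$ uniformly over the pairs at its own point, and mass $\eta$ uniformly over the $q^2$ mixed pairs.

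The constraints of (DPLP$_3$) say that the mass one client puts on a pair is at most the mass the other puts on pairs meeting it. For a mixed pair this is clear. For a pair at the client's own point it reads $(1-\eta)/\binom q2\le2\eta/q$, which holds. Hence $v_3\le2/(q-1)$, and $v/v_3$ is unbounded.

The full family behaves differently, because it charges every tie its length.

**Proposition 3.** *Every fractional solution satisfying (11) has $C_i+C_{i'}\ge d(i,i')$ for all $(i,i')\in E_T$.*

*Proof.* Let $\ell=d(i,i')$ and $0<t<\ell$. The sets $J_1=\{j:d(i,j)<t\}$ and $J_2=\{j:d(i',j)<\ell-t\}$ are disjoint. By (11),
$$\big(1-z_i(J_1)\big)+\big(1-z_{i'}(J_2)\big)\ge1 .$$
Integrate over $t\in(0,\ell)$. The first term contributes at most $\sum_{\{j,j'\}}\max\{c_{ij},c_{ij'}\}z_{ijj'}\le C_i$, and the second at most $C_{i'}$. ∎

We use the following result of [4]. Metric fault-tolerant facility location has a polynomial-time randomized algorithm whose expected cost is at most $1.725$ times the value of the standard relaxation. For two assignments, that relaxation has constraints $\sum_jx_{ij}\ge2$ and $0\le x_{ij}\le y'_j\le1$.

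**Theorem 3.** *Consider a DPLP instance on a $\beta$-padded space, with ties of arbitrary lengths and a tie graph of maximum degree $\Delta\ge1$. Choose $F$ by the algorithm of [4], ignoring the ties, and then run Algorithm 1 with $b=2\Delta$. The resulting solution is feasible and has expected cost at most*
$$\big(1.725+192\,\beta\Delta^2(\Delta+1)\big)\,v_{\rm cl}.$$
*In particular, $v/v_{\rm cl}=O(\beta(X)\Delta^3)$.*

*Proof.* Take a fractional solution attaining $v_{\rm cl}$. The values $x_{ij}=\sum_{j'\ne j}z_{ijj'}$ are feasible for the standard relaxation and have the same cost. So the expected cost before the ties are restored is at most $1.725\,v_{\rm cl}$.

Let $\ell(i)$ be the length of the longest tie at $i$, or zero if there is none. On a shortest path of at most $q+1$ ties starting at $i$, charge each tie to its first end. This gives
$$\rho_{q+1}(i)\le\sum_{i':\ \operatorname{hop}(i,i')\le q}\ell(i').$$
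At most $(q+1)\Delta^q$ clients lie within $q$ hops of any client. Therefore
$$\sum_i\lambda_i\le\beta\sum_{q\ge0}(q+1)\Delta^q(2\Delta)^{-q}\sum_i\ell(i)=4\beta\sum_i\ell(i).$$
By Theorem 1, the expected total detour is at most $192\,\beta\Delta^2\sum_i\ell(i)$.

Finally, apply Proposition 3 to the longest tie of each client that has one. Each $C_i$ appears at most $\Delta+1$ times in the sum, so
$$\sum_i\ell(i)\le(\Delta+1)\sum_iC_i\le(\Delta+1)\,v_{\rm cl}.\qquad∎$$

The algorithm does not have to separate (11), since these inequalities are used only in the analysis.

**Corollary 3.** *For tie graphs of bounded degree, the metric DPLP has a polynomial-time randomized $O(\log n)$-approximation. The ratio is constant if, in addition, the metric is that of a planar graph, or comes from a normed space of fixed dimension, or the tie graph is planar.*

**Remark 2.** The tie graphs in the main testbed of [1] have maximum degree at most three. Example 2 and Theorem 3 show that, in this regime, the two-client clique inequalities improve the worst-case behaviour of the relaxation. Our constants are much too large to account for the nearly zero gaps reported there.

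## 6. The worst-off client

We keep $r=2$ and ask for a bound on all detours at once. Let $\pi^{\max}(X)$ be the least number with the following property. For every instance on $X$ with ties of length at most $\delta$, and every open set $F$ with $|F|\ge2$, some feasible allocation to $F$ has $e_i\le\pi^{\max}(X)\,\delta$ for all $i$.

Let $\gamma(X)$ be the least number such that, for every $s>0$, $X$ has a partition into parts of diameter at most $\gamma(X)s$ in which every set of diameter at most $s$ meets at most three parts. This is the two-dimensional Nagata constant of $X$ [23, 24].

**Proposition 4.** *Suppose that each $x\in X$ has a two-element set $S(x)$, and that $S(x)\cap S(y)\ne\emptyset$ whenever $d(x,y)\le4s$. Then $X$ has a partition such that*

1. *any two points in the same part have intersecting sets, and*
2. *every set of diameter at most $s$ meets at most three parts.*

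*Proof.* A family of pairwise intersecting pairs either has a common element or consists of the three pairs of a triangle. The family $\mathcal F(x):=\{S(y):y\in B(x,s)\}$ is pairwise intersecting. Label $x$ with a common element of $\mathcal F(x)$ if there is one, and with the triangle otherwise. Partition $X$ by labels. The first assertion is then immediate.

Let $A$ have diameter at most $s$, and fix $x_0\in A$. For $x\in A$ we have $S(x_0)\in\mathcal F(x)$. So every label on $A$ that is a single element belongs to $S(x_0)$, and there are at most two of these. All the families $\mathcal F(x)$, $x\in A$, are contained in $\{S(y):y\in B(x_0,2s)\}$. This family is pairwise intersecting, so it contains at most one triangle. ∎

**Theorem 4.** *For every finite metric space $X$ with at least two points,*
$$\gamma(X)/8\le\pi^{\max}(X)\le16\,\gamma(X)+2 .$$

*Proof.* For the upper bound, take the partition defining $\gamma=\gamma(X)$ at $s=4\delta$, and choose a centre in each part. Client $i$ selects its own part and, if there is one, another part meeting $B(i,\delta)$. Its hubs are the centres of the selected parts.

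Tied clients in the same part share a hub. If tied clients $i$ and $i'$ lie in different parts, each selects two parts. All these parts meet $B(i,2\delta)$, which meets at most three parts, so again they share a hub. Proposition 1 gives
$$e_i\le2(4\gamma\delta)+2(4\gamma\delta+\delta)=(16\gamma+2)\,\delta.$$

For the lower bound, fix $s>0$. Place one client and two open facilities at every point, and tie all clients within distance $\delta=4s$. Detours then equal allocation costs. Apply Proposition 4 to an allocation whose detours are at most $\pi^{\max}(X)\delta$. Two points in the same part share a facility, so their distance is at most $8\pi^{\max}(X)s$. ∎

The constant $\gamma$ is bounded on finite subsets of the Euclidean plane, by the brick-wall partition, and on weighted planar graphs [25]. In these spaces every client can be given a detour $O(\delta)$. This fails in three dimensions, where the tail exponent of Corollary 1 is optimal.

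**Proposition 5.** *Let $X=\{1,\dots,N\}^3$ with the maximum norm. Place one client and two open facilities at each point, and tie all clients at distance at most $4$. For every integer $1\le\tau<N$, every feasible allocation has at least $n/(128\tau^2)$ clients with detour at least $\tau/4$.*

*Proof.* Apply Proposition 4 with $s=1$, and consider a cubical box of $(\tau+1)^3$ points. Inside the box, divide each part into connected components, two points being adjacent when their distance is one. Replace each component by the union of the closed unit cubes centred at its points.

These sets cover a solid cube. No point belongs to more than three of them, because the centres of the unit cubes containing a given point form a set of diameter at most one.

Lebesgue's covering theorem [26] states that, if a three-dimensional cube is covered by finitely many closed sets none of which meets two opposite faces, then some point lies in four of the sets. Hence one of our components joins two opposite faces. It contains a client in each of the $\tau+1$ layers parallel to those faces.

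Any two of these clients share a facility. Those with detour below $\tau/4$ are therefore at mutual distance less than $\tau/2$, and occupy fewer than $\tau/2+1$ layers. So more than $\tau/2$ clients in the box have detour at least $\tau/4$. There are at least $\lfloor N/(\tau+1)\rfloor^3\ge n/(4\tau)^3$ disjoint boxes, and the bound follows. ∎

Randomly shifted cubes show that $\beta(X)\le6$ for these grids. The average detour can thus be kept bounded, although some client must have a detour of order $n^{1/3}$.

Our construction also gives a statement about metric spaces alone. The Nagata dimension can be arbitrarily large in spaces with good random partitions [24]. If diameters are bounded only in expectation, however, three parts always suffice.

**Corollary 4.** *For every finite metric space $X$ and every $s>0$, there is a random partition in which every set of diameter at most $s$ meets at most three parts, and the part containing any given point has expected diameter at most $384\,\beta(X)s$.*

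*Proof.* Place one client at each point and tie the clients within distance $\delta=4s$. Run Steps 1–4 of Algorithm 1 with $b=2$. Let $S(x)$ consist of the two objects (level, part) selected by $x$. A client without ties receives two objects of its own.

By Proposition 2, Proposition 4 applies. A client without ties forms a part by itself. For any other $x$, the resulting part lies in the union of the two parts that $x$ selected, so its diameter is at most $\frac32\,2^{\mu(x)}$. By (6), its expected diameter is at most $24\lambda_x\le96\,\beta(X)\delta$. ∎

## 7. Conclusions

With metric costs and a fixed number $r\ge2$ of assignments, the price of co-location equals the padded decomposition modulus up to a constant factor. The second assignment thus removes the unbounded price of single assignment, and further ones change only the constant. For tie graphs of bounded degree, the same construction gives approximation algorithms and a bound on the integrality gap of the clique relaxation of [1]. For the worst-off client under double assignment, the price is bounded in two dimensions and unbounded in three.

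We have not optimized the constants, and we do not know the correct dependence on $r$ in Theorem 2 or on $\Delta$ in Theorem 3. Theorem 2 shows that $\beta(X)$ cannot be avoided when the optimum is compared with the problem without ties. It remains open whether a different algorithm can achieve a constant ratio for tie graphs of bounded degree in arbitrary metrics.

## References

[1] A. Marín, M. Pelegrín, The double-assignment plant location problem with co-location, Computers and Operations Research 126 (2021) 105059.

[2] M. Pelegrín, New variants of the simple plant location problem and applications, European Journal of Operational Research 306 (2023) 1094–1108.

[3] C. Swamy, D. B. Shmoys, Fault-tolerant facility location, ACM Transactions on Algorithms 4 (4) (2008) 51.

[4] J. Byrka, A. Srinivasan, C. Swamy, Fault-tolerant facility location: a randomized dependent LP-rounding algorithm, in: Proceedings of IPCO, 2010.

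[5] Z. Friggstad, P. Wu, Facility location with customer incompatibilities, arXiv:2611.00604 (2026).

[6] F. Abbasi, M. Böhm, J. Byrka, M. Mohammadi, Y. Shin, Servicing matched client pairs with facilities, arXiv:2602.19680 (2026).

[7] Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, in: Proceedings of FOCS, 1996.

[8] J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, Journal of Computer and System Sciences 69 (2004) 485–497.

[9] N. Alon, R. M. Karp, D. Peleg, D. West, A graph-theoretic game and its application to the $k$-server problem, SIAM Journal on Computing 24 (1995) 78–100.

[10] E. Cohen, Fast algorithms for constructing $t$-spanners and paths with stretch $t$, SIAM Journal on Computing 28 (1998) 210–236.

[11] A. Bikeev, A. Kupavskii, M. Turevskii, Tree covers of size 2 for the Euclidean plane, in: Proceedings of SODA, 2026.

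[12] H. Le, L. Milenković, S. Solomon, T. Zhang, Covering the Euclidean plane by a pair of trees, in: Proceedings of SODA, 2026.

[13] Y. Chen, Z. Tan, H. Xu, Euclidean tree covers: sparse cover and Assouad–Nagata dimension, arXiv:2612.50895 (2026).

[14] A. Gupta, R. Krauthgamer, J. R. Lee, Bounded geometries, fractals, and low-distortion embeddings, in: Proceedings of FOCS, 2003.

[15] A. Filtser, On strong diameter padded decompositions, in: Proceedings of APPROX/RANDOM, 2019.

[16] J. Conroy, A. Filtser, How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs, arXiv:2504.00278 (2025).

[17] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar, Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs, SIAM Journal on Computing 48 (2019) 1120–1145.

[18] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin, Approximating a finite metric by a small number of tree metrics, in: Proceedings of FOCS, 1998.

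[19] A. E. Holroyd, O. Schramm, D. B. Wilson, Finitary coloring, Annals of Probability 45 (2017) 2867–2898.

[20] A. Naor, L. Silberman, Poincaré inequalities, embeddings, and wild groups, Compositio Mathematica 147 (2011) 1546–1572.

[21] J. Kleinberg, É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, Journal of the ACM 49 (2002) 616–639.

[22] R. Krauthgamer, T. Roughgarden, Metric clustering via consistent labeling, Theory of Computing 7 (2011) 49–74.

[23] U. Lang, T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions, International Mathematics Research Notices 2005 (58) 3625–3655.

[24] R. J. Aliaga, R. Medina, Nagata dimension, separation modulus and stochastic embeddings into trees, arXiv:2611.15672 (2026).

[25] M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot, A. Scott, Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces, Journal of the European Mathematical Society 26 (2024) 3739–3791.

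[26] W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941.
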